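\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Random duality, one constraint at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We consider the minimization of an arbitrary function under homogeneous Gaussian linear constraints. Stojnic showed that a program with a single random constraint bounds the optimal value from below, and also from above when there is no duality gap. We prove both bounds without Gaussian comparison inequalities, concentration of measure, or kinematic formulas. The proof rests on one identity, obtained by integrating a derivative along a scalar Lagrange multiplier, and applies it once for each constraint.

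\vspace*{0.25in} \noindent {\bf Index Terms: Random linear constraints; duality; escape through a mesh}.

\section{Introduction}
\label{sec:intro}

The object of this paper is the optimization problem
\begin{eqnarray}
\xi=\inf_{\x} & & f(\x)\nonumber\\
\mbox{subject to} & & A\x=0,\quad B\x\le 0. \label{eq:primal}
\end{eqnarray}
The entries of $A\in\R^{m_1\times n}$ and $B\in\R^{m_2\times n}$ are independent standard normals. The objective $f:\R^n\to\R\cup\{+\infty\}$ is deterministic and otherwise arbitrary. In asymptotic statements $m_1=\alpha_1n$ and $m_2=\alpha_2n$, where $\alpha_1,\alpha_2\ge0$ are fixed and not both zero. A probability is \emph{overwhelming} if its distance from $1$ is exponentially small in $n$.

Two other programs accompany (\ref{eq:primal}). One is its Lagrange dual,
\begin{equation}
\xi_*=\sup_{\lambda\ge0,\,\nu}\ \inf_{\x}\ \big(f(\x)+\nu^TA\x+\lambda^TB\x\big).\label{eq:dual}
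\end{equation}
The other has just one constraint, made from a standard normal vector $\g\in\R^n$ and a number $r>0$:
\begin{eqnarray}
\xi_r=\inf_{\x} & & f(\x)\nonumber\\
\mbox{subject to} & & \g^T\x\ge r\|\x\|_2. \label{eq:aux}
\end{eqnarray}
Put
\begin{equation}
d=m_1+m_2/2,\qquad r_l=(1-\epsilon_1)\sqrt d-\epsilon_2\sqrt n,\qquad r_u=(1+\epsilon_1)\sqrt d+\epsilon_2\sqrt n,\label{eq:r}
\end{equation}
where the constants $\epsilon_1,\epsilon_2>0$ are small enough that $r_l>0$. The main result of Stojnic \cite[Lemmas 2 and 4]{Sto} has two parts. A lower bound on $\xi_{r_l}$ that holds with overwhelming probability is, with probability tending to $1$, a lower bound on $\xi$. If $\xi=\xi_*$, an upper bound on $\xi_{r_u}$ passes to $\xi$ in the same way. (Programs (12) and (32) of \cite{Sto} are (\ref{eq:aux}) with $r=r_l$ and $r=r_u$, up to the sign of $\g$ and a constant added to the objective.) Neither part assumes that $f$ is convex. We prove both, with explicit error bounds for every $n$.

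The proof in \cite{Sto} applies Gordon's min-max comparison inequality \cite{Gor85,Gor88} once to the primal and once to the dual. Thrampoulidis, Oymak and Hassibi \cite{TOH} streamlined that argument into the convex Gaussian min-max theorem, and Han and Ren \cite{HR} used the latter to decide when a convex cone meets a Gaussian preimage of another. These deductions leave the real work to Gordon's inequality. Written out in full, the route consists of an interpolation between two finite Gaussian arrays, a comparison of their covariances, a limit from finite to infinite index sets, and a concentration estimate. Recent accounts still go through this inequality; see \cite[Section 13.4]{BSS} and \cite[Appendix B]{CM}. A second route, due to Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}, combines the conic kinematic formula with concentration of intrinsic volumes. It is a theory of convex cones, so it does not give the lower bound for general $f$.

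We impose the constraints one after another and follow an exponential moment of a support function. The second route is the closer relative of this approach. For a convex cone, that moment is a generating function of the intrinsic volumes, as McCoy and Tropp showed \cite[Proposition 4.6]{MT}, and our Lemma \ref{lem:key} then restates the kinematic formula for a hyperplane or a half-space \cite{SW,AL}. What we believe to be new is its direct one-variable proof, which does not need the cone to be convex, and the resulting derivation of both bounds. Two devices in that proof are classical. The expected variation of a random function is computed pointwise, as in the formulas of Kac and Rice \cite{AW}, and a pair of Gaussian vectors is rotated, as in the argument of Maurey and Pisier \cite{Pis}. None of the results cited so far is used in our proofs.

Section \ref{sec:main} contains the whole proof. Section \ref{sec:more} discusses further constraints, Section \ref{sec:example} works out an example, and Section \ref{sec:conc} concludes.

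\section{Programs with random linear constraints}
\label{sec:main}

Let $F=\{\x:A\x=0,\ B\x\le0\}$. Fix a level $t\in\R$ and let $S=\{\x:f(\x)<t\}$. Then $\xi<t$ exactly when $S$ meets $F$. If $S$ is nonempty and $0\notin S$, we put $M=\sup_{\x\in S}\g^T\x/\|\x\|_2$, and (\ref{eq:aux}) gives\footnote{By homogeneity in $\g$ we have $P(M=r)=0$, so (\ref{eq:level}) also shows that $\xi_r$ is Lebesgue measurable for every $f$. If $f$ is so irregular that another event whose probability we bound is not measurable, the bound holds for its outer probability.}
\begin{equation}
\{M>r\}\subseteq\{\xi_r<t\}\subseteq\{M\ge r\}.\label{eq:level}
\end{equation}
The task is thus to decide from the size of $M$ whether $S$ meets $F$. We first find the effect of one constraint and then derive the two bounds from it.

\subsection{Adding one constraint}
\label{sec:one}

By a \emph{cone} we mean a nonempty closed set $C\subseteq\R^n$ that is stable under multiplication by nonnegative scalars. It need not be convex. Define
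\[
h_C(\y)=\max\{\y^T\x:\ \x\in C,\ \|\x\|_2\le1\}.
\]
This function is convex and positively homogeneous, and $0\le h_C(\y)\le\|\y\|_2$. Being convex, it is differentiable almost everywhere. Any maximizing $\x$ is a subgradient, and has unit length if the maximum is positive. So at a point of differentiability
\begin{equation}
\y^T\nabla h_C(\y)=h_C(\y),\qquad\mbox{and}\qquad \|\nabla h_C(\y)\|_2=1\ \mbox{ if }\ h_C(\y)>0.\label{eq:grad}
\end{equation}

To an equation $\va^T\x=0$ we attach the multiplier range $I=\R$, and to an inequality $\va^T\x\ge0$ the range $I=[0,\infty)$. The first lemma is ordinary Lagrange duality for one constraint.

\begin{lemma}\label{lem:dual}
Let $C'$ consist of the points of a cone $C$ that satisfy one such constraint. Then $h_{C'}(\y)\le\inf_{\nu\in I}h_C(\y+\nu\va)$ for every $\y$, with equality if $C$ is convex.
\end{lemma}

\begin{proof}
The inequality holds because $\nu\va^T\x\ge0$ for $\x\in C'$ and $\nu\in I$. Now let $C$ be convex and let $w>h_{C'}(\y)$. The compact convex planar set $T=\{(\y^T\x,\va^T\x):\x\in C,\|\x\|_2\le1\}$ misses $Q=[w,\infty)\times J$, where $J=\{0\}$ for an equation and $J=[0,\infty)$ for an inequality. Hence $\max_T(\mu u+\nu v)<\inf_Q(\mu u+\nu v)$ for some $\mu,\nu$. The infimum is finite, so $\mu\ge0$, $\nu\in I$, and it equals $\mu w$. As $0\in T$, we have $\mu>0$, and therefore $h_C(\y+(\nu/\mu)\va)<w$.
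\end{proof}

The second lemma computes what this minimization over $\nu$ does to Gaussian data.

\begin{lemma}\label{lem:key}
Let $C$ be a cone and let $\g,\va$ be independent standard normal vectors. Put $H=h_C(\g)$, $q=P(H=0)$ and $\rho=\inf_{\nu\in I}h_C(\g+\nu\va)$. Then, for all $s>-1/2$,
\begin{equation}
Ee^{-s\rho^2}-q=\kappa\,\big(Ee^{-sH^2}-q\big),\qquad
\kappa=\begin{cases}\sqrt{1+2s}, & I=\R,\\[2pt] (1+\sqrt{1+2s})/2, & I=[0,\infty).\end{cases}\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Since $0\le\rho\le H\le\|\g\|_2$, both sides are analytic in the half-plane $\operatorname{Re}s>-1/2$. So we may assume $s>0$. Write $h=h_C$ and $\psi(\nu)=\exp(-s\,h(\g+\nu\va)^2)$. As $h$ is convex and nonnegative, $\psi$ is locally Lipschitz, and it first rises and then falls (either phase may be absent). Its supremum is its final value plus its total fall:
\begin{equation}
e^{-s\rho^2}=\psi(+\infty)+\int_I(-\psi'(\nu))_+\,d\nu.\label{eq:ftc}
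\end{equation}

Fix $\nu$ and let $\sigma=\sqrt{1+\nu^2}$. The vectors $\y=(\g+\nu\va)/\sigma$ and $\vb=(\va-\nu\g)/\sigma$ are independent and standard normal, and $\va=(\nu\y+\vb)/\sigma$. In particular $E\psi(\nu)=Ee^{-s(1+\nu^2)H^2}$, so $E\psi(+\infty)=q$ by bounded convergence. By homogeneity and (\ref{eq:grad}), almost surely
\[
-\psi'(\nu)=2s\,h(\y)\,\big(\nu h(\y)+\vb^T\nabla h(\y)\big)\,e^{-s(1+\nu^2)h(\y)^2}.
\]
This vanishes if $h(\y)=0$. Given $\y$ with $h(\y)>0$, the variable $\vb^T\nabla h(\y)$ is standard normal, again by (\ref{eq:grad}). Let $Z$ be a standard normal independent of $H$. Taking expectations in (\ref{eq:ftc}), and using Tonelli's theorem and the substitution $u=\nu H$, we get
\begin{align*}
Ee^{-s\rho^2}-q&=E\int_I2sH\,(\nu H+Z)_+\,e^{-sH^2-s\nu^2H^2}\,d\nu\\
&=E\big[e^{-sH^2}\mathbf 1_{H>0}\big]\int_I2s\,e^{-su^2}E(u+Z)_+\,du.
\end{align*}
The first factor is $Ee^{-sH^2}-q$, so it remains to see that the last integral is $\kappa$.

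The function $e^{-su^2}$ is $\sqrt{\pi/s}$ times the $N(0,1/(2s))$ density, and the positive part of an $N(0,v)$ variable has mean $\sqrt{v/(2\pi)}$. So the integral over $\R$ is
\[
2s\sqrt{\frac{\pi}{s}}\,\sqrt{\frac{1+1/(2s)}{2\pi}}=\sqrt{1+2s}.
\]
Since $E(u+Z)_+-E(-u+Z)_+=u$, the integral over $[0,\infty)$ exceeds the one over $(-\infty,0]$ by $\int_0^\infty2su\,e^{-su^2}du=1$. It therefore equals $(1+\sqrt{1+2s})/2$.
\end{proof}

Now start from a deterministic cone $C_0=C$ and impose the $m=m_1+m_2$ constraints given by the rows of $A$ and $-B$, one at a time. This produces cones $C_0\supseteq C_1\supseteq\dots\supseteq C_m=C\cap F$. With $\g$ independent of $A$ and $B$, let
\[
W_k=Ee^{-s\,h_{C_k}(\g)^2},\qquad q_k=P(h_{C_k}(\g)=0),
\]
and let $\kappa_k$ be the factor in (\ref{eq:key}) for the $k$th constraint. The $k$th row is independent of $C_{k-1}$ and $\g$. Applying the two lemmas conditionally on the earlier rows, we obtain
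\begin{equation}
W_k\le\kappa_kW_{k-1}+(1-\kappa_k)q_{k-1}\qquad\mbox{if $-1/2<s\le0$, or if $s\ge0$ and $C$ is convex.}\label{eq:step}
\end{equation}
Because $\sqrt{1+2s}\le1+s$, an equation has $\kappa_k\le e^s$ and an inequality has $\kappa_k\le e^{s/2}$. Thus
\begin{equation}
\kappa_1\cdots\kappa_m\le e^{sd}.\label{eq:prod}
\end{equation}
Negative $s$ will give the lower bound and positive $s$ the upper bound.

\subsection{Lower-bounding argument}
\label{sec:lower}

Let $C$ be any cone and take $s=-\tau$ with $0\le\tau<1/2$. Then $0<\kappa_k\le1$. Also $q_{k-1}\le q_m$, because the cones decrease. So (\ref{eq:step}) gives $W_k-q_m\le\kappa_k(W_{k-1}-q_m)$, and by (\ref{eq:prod})
\[
1-q_m\le W_m-q_m\le e^{-\tau d}W_0.
\]
Whenever $C\cap F$ contains a ray, $h_{C\cap F}(\g)>0$ with probability at least $1/2$ over $\g$. Hence
\begin{equation}
P(C\cap F\ne\{0\})\le2(1-q_m)\le2\,Ee^{\tau(h_C(\g)^2-d)}.\label{eq:escape}
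\end{equation}
Applied to a sublevel set of $f$, this is the first half of the result.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $f$ be arbitrary, $t\in\R$, $0<r<\sqrt d$, and $p=\max\{P(\xi_r<t),e^{-n}\}$. Then
\begin{equation}
P(\xi<t)\le2p^{(d-r^2)/(8n)}+2p^{1/4}.\label{eq:lower}
\end{equation}
The same holds with $\le t$ in place of $<t$ in both events. In particular, for any sequence $t_n$,
\[
P(\xi_{r_l}\ge t_n)\to1\quad\Longrightarrow\quad P(\xi\ge t_n)\to1,
\]
and the second probability is overwhelming if the first is.
\end{theorem}

\begin{proof}
If $S$ is empty then $\xi\ge t$, and if $0\in S$ then $p=1$. Otherwise let $C$ be the closure of the union of the rays through points of $S$. Then $h_C(\g)=M_+\le\|\g\|_2$, and $\xi<t$ implies $C\cap F\ne\{0\}$. By (\ref{eq:level}), $P(M>r)\le p$. We split the expectation in (\ref{eq:escape}) according to whether $M\le r$, and use the Cauchy--Schwarz inequality on the part where $M>r$:
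\[
P(\xi<t)\le2e^{-\tau(d-r^2)}+2\big(p\,Ee^{2\tau\|\g\|_2^2}\big)^{1/2}.
\]
For $\tau\le1/8$ we have $Ee^{2\tau\|\g\|_2^2}=(1-4\tau)^{-n/2}\le e^{4\tau n}$. The choice $\tau=\log(1/p)/(8n)\le1/8$ gives (\ref{eq:lower}). For the version with $\le t$, apply (\ref{eq:lower}) at $t+\eta$ and let $\eta\downarrow0$. The last assertion follows since $(d-r_l^2)/n$ is a positive constant.
\end{proof}

\subsection{Upper-bounding argument}
\label{sec:upper}

Now let $C$ be a convex cone and take $s\ge0$. Then $\kappa_k\ge1$, so (\ref{eq:step}) gives $W_k\le\kappa_kW_{k-1}$. The variable averaged in $W_m$ equals $1$ when $C\cap F=\{0\}$. Hence, by (\ref{eq:prod}),
\begin{equation}
P(C\cap F=\{0\})\le W_m\le Ee^{s(d-h_C(\g)^2)}.\label{eq:capture}
\end{equation}
Although $C$ has to be convex here, $f$ does not. To bound the dual value it is enough that $F$ meet the convex hull of $S$.

\begin{theorem}[Upper bound]\label{thm:upper}
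Let $f$ be arbitrary, $t\in\R$, $r>\sqrt d$, and $p=P(\xi_r\ge t)$. Then
\begin{equation}
P(\xi_*\ge t)\le2p^{1-d/r^2}.\label{eq:upper}
\end{equation}
The same holds with $>t$ in place of $\ge t$ in both events. In particular, if $P(\xi=\xi_*)\to1$, then for any sequence $t_n$,
\[
P(\xi_{r_u}\le t_n)\to1\quad\Longrightarrow\quad P(\xi\le t_n)\to1,
\]
and the last probability is overwhelming if the other two are.
\end{theorem}

\begin{proof}
If $S$ is empty then $p=1$, and if $0\in S$ then $\xi_*\le f(0)<t$. Otherwise take a sequence $\x_1,\x_2,\dots$ of points of $S$ that is dense in $S$. Let $K_j$ be the convex cone generated by $\x_1,\dots,\x_j$, which is closed because it is finitely generated. If $K_j\cap F\ne\{0\}$, then after rescaling $F$ contains a convex combination $\sum_i\mu_i\x_i$. In that case, for all $\nu$ and all $\lambda\ge0$,
\[
\inf_{\x}\big(f(\x)+\nu^TA\x+\lambda^TB\x\big)\le\sum_i\mu_i\big(f(\x_i)+\nu^TA\x_i+\lambda^TB\x_i\big)\le\sum_i\mu_if(\x_i),
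\]
so $\xi_*\le\sum_i\mu_if(\x_i)<t$. Thus $P(\xi_*\ge t)\le P(K_j\cap F=\{0\})$ for every $j$.

The numbers $h_{K_j}(\g)$ increase to a limit that is at least $M_+$. By (\ref{eq:level}), $P(M<r)\le p$. So (\ref{eq:capture}) and bounded convergence give
\[
P(\xi_*\ge t)\le Ee^{s(d-M_+^2)}\le e^{sd}\big(e^{-sr^2}+p\big).
\]
The choice $s=\log(1/p)/r^2$, or $s\to\infty$ if $p=0$, gives (\ref{eq:upper}). For the version with $>t$, apply (\ref{eq:upper}) at $t+\eta$ and let $\eta\downarrow0$. The last assertion follows since $1-d/r_u^2$ is a positive constant.
\end{proof}

\noindent\textbf{Remark:} Lemmas 2 and 4 of \cite{Sto} are obtained by taking for $t_n$ the thresholds called $\xi_D^{(l)}(f)$ and $\xi_D^{(u)}(f)$ there. Their assumption that $\xi$ is finite is not needed. As printed, those lemmas pair a non-strict hypothesis with a strict conclusion. This cannot be meant literally, since for $f\equiv0$ the value $\xi$ and both thresholds are $0$. Theorems \ref{thm:lower} and \ref{thm:upper} cover both consistent readings: non-strict bounds give non-strict bounds, and strict bounds give strict bounds. In particular, the printed strict conclusion holds whenever the probability that the auxiliary value equals the threshold tends to $0$.

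\section{More general optimization programs}
\label{sec:more}

Deterministic constraints $f_i(\x)\le0$, $i=1,\dots,l$, as in \cite[Section 3.2]{Sto}, are already covered. Let $\tilde f$ equal $f$ where they all hold and $+\infty$ elsewhere. Replacing $f$ by $\tilde f$ adds these constraints to both (\ref{eq:primal}) and (\ref{eq:aux}), and Theorem \ref{thm:lower} applies. For the upper bound, \cite{Sto} assumes that the dual in which the $f_i$ also receive multipliers has no gap. By weak duality,
\[
\sup_{\lambda\ge0,\,\gamma\ge0,\,\nu}\ \inf_{\x}\Big(f(\x)+\nu^TA\x+\lambda^TB\x+\sum_{i=1}^l\gamma_if_i(\x)\Big)\le\xi_*(\tilde f)\le\xi(\tilde f).
\]
That assumption therefore implies $\xi_*(\tilde f)=\xi(\tilde f)$, and Theorem \ref{thm:upper} applies as well.

A further variant, with nonzero right-hand sides in the linear constraints, is sketched in \cite[Section 3.1]{Sto}. Our argument uses the fact that $F$ is a cone, and we do not treat that variant.

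\section{An example: linear $f(\x)$ on the unit ball}
\label{sec:example}

Let $\vc\ne0$, and let $f(\x)=\vc^T\x$ for $\|\x\|_2\le1$ and $f(\x)=+\infty$ otherwise. The ball is compact and convex and the Lagrangian is affine in each argument on it, so the minimax theorem gives $\xi=\xi_*$.

Take $r=\beta\sqrt n$ with $\beta>0$ fixed. In probability, $\|\g\|_2/\sqrt n\to1$ and the angle between $\g$ and $\vc$ tends to $\pi/2$. If $\beta>1$, then with probability tending to $1$ only $\x=0$ is feasible in (\ref{eq:aux}), and $\xi_r=0$. If $\beta<1$, the feasible directions are those within angle $\arccos(r/\|\g\|_2)$ of $\g$, and so
\[
\xi_r/\|\vc\|_2\to-\cos(\pi/2-\arccos\beta)=-\sqrt{1-\beta^2}
\]
in probability. Applying Theorems \ref{thm:lower} and \ref{thm:upper} with arbitrarily small $\epsilon_1,\epsilon_2$, we conclude that
\[
\xi/\|\vc\|_2\to-\sqrt{(1-\alpha_1-\alpha_2/2)_+}\qquad\mbox{in probability}.
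\]
This is the value found in \cite[Sections 4.1 and 4.2]{Sto}.

\section{Conclusion}
\label{sec:conc}

We derived both bounds of \cite{Sto} from the identity (\ref{eq:key}), used with the two signs of $s$. The proof also accounts for the form of the result. The quantity $m_1+m_2/2$ appears because the multiplier of an equation runs over a line, which gives a factor of at most $e^s$, while that of an inequality runs over a half-line, which gives at most $e^{s/2}$. The lower bound holds for every objective because it uses only the inequality in Lemma \ref{lem:dual}. The upper bound uses the equality, so it passes through a convex hull and controls the dual value.

Gordon's inequality applies to many other min-max problems, and we have not reproved it. For the programs (\ref{eq:primal}), the one-variable calculation in Lemma \ref{lem:key} takes its place.

\end{document}
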